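# CONVEXITY OF WAVEFORM-LEVEL DEVICE AND INTERCONNECT SIZING FOR LOG-LOG CONCAVE TRANSISTORS DRIVING LUMPED LOADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we study continuous transistor and interconnect sizing when each gate obeys its nonlinear differential equation and passes its entire output waveform to the next gate. Loads are lumped and linear, wire resistance enters as a series resistor or an Elmore delay, and short-circuit current is neglected. We prove that the exact threshold delay of this model is convex in the logarithms of the sizes whenever the drain current is monotone and log-log concave. This class contains the square law and the alpha-power law. For devices described by posynomial inequalities, and under Lipschitz and range assumptions, we construct a geometric program of polynomial size that never underestimates a delay and overestimates it by a factor of at most $1+\varepsilon$. For separable devices, the condition on the gate-voltage characteristic is sharp. Every characteristic that violates it makes the general problem, with monomial time constants and power-law inputs, NP-hard to approximate.

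## 1. INTRODUCTION

Global optimality in device and interconnect sizing has long rested on one observation. When transistors are replaced by resistors, the Elmore delay is a posynomial in the sizes, and hence convex in their logarithms [2, 3].

A transistor, however, is not a resistor. Cong and He [1] found by simulation that its effective unit-size resistance changes by a factor of two with size, input transition time and load. They therefore studied the simultaneous transistor and interconnect sizing (*STIS*) problem under a table-based device model. Their algorithm seeks lower and upper bounds on the optimal sizes, and these bounds need not meet. This leaves a basic question: is sizing still a convex problem when the nonlinear behavior behind such tables is retained?

Other work has mainly taken two routes. One fits convex functions to simulated delays, or perturbs the tables until they become convex [4, 5, 6, 7]. Its guarantee applies to the fitted model. The other runs a nonlinear optimizer on a circuit simulator [8], and aims at a local optimum. Current-source models [9] propagate whole waveforms for timing analysis. To our knowledge, no convexity theorem was known for the resulting delay, even for a chain of square-law gates.

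In this paper, we formulate a class of problems called *waveform programs*, in which delay is defined by a network of nonlinear differential equations. We prove three main results.

1. **Convexity.** If the monotone rate functions in these equations are log-log concave, then every waveform is log-log concave jointly in time and sizes, and every delay is log-log convex (Theorem 1). This covers series stacks of square-law or alpha-power-law transistors driving lumped loads, at any logic depth (Theorem 3).
2. **Reduction.** If the data are described by posynomial inequalities and satisfy Lipschitz and range bounds, a geometric program of polynomial size solves the problem within $1+\varepsilon$ (Theorem 2). It needs neither simulation nor delay fitting.
3. **Sharpness.** For a separable rate $f(a)g(v)$, with $a$ the input level and $v$ the output level, any failure of log-log concavity in $f$ makes waveform programs NP-hard to approximate within some constant factor (Theorem 5).

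The exact results do not cover short-circuit current, weak inversion, Miller coupling, or capacitance distributed along a resistive load. For monotone current tables outside our class, we obtain lower and upper bounds instead (Theorem 4).

The central lemma is a nonlinear counterpart of Prékopa's theorem on integrals of log-concave functions [13]. Its proof matches equal fractions of two transitions, an idea that Henstock and Macbeath [14] used for integrals. Cascades of monotone systems are studied in [15], and concavity jointly in time and space for parabolic equations in [16].

Section 2 develops the theory. Section 3 applies it to the STIS problem, Section 4 treats general device tables, and Section 5 concludes.

## 2. THEORY OF WAVEFORM PROGRAMS

### 2.1. Review of log-log convexity

For $0<\lambda<1$ and two values $z^{(0)},z^{(1)}\ge0$ of a quantity $z$, write
$$\langle z\rangle=(z^{(0)})^{1-\lambda}(z^{(1)})^{\lambda}.$$
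For vectors, this is taken coordinatewise. Hölder's inequality gives
$$\langle y+z\rangle\ge\langle y\rangle+\langle z\rangle. \tag{1}$$

**Definition 1 (Log-Log Concavity)** *A function $f\ge0$ of a positive vector $\mathbf Z$ is log-log concave if $f(\langle\mathbf Z\rangle)\ge\langle f(\mathbf Z)\rangle$ for all pairs of points and all $\lambda$. A function $f>0$ is log-log convex if the reverse inequality always holds.*

A *monomial* is a product of real powers of the variables with a positive coefficient. A *posynomial* is a sum of monomials. A *geometric program* (GP) minimizes a posynomial subject to constraints "posynomial $\le$ monomial" and equalities between monomials. It becomes a convex program in logarithmic variables [5].

Sums and maxima of log-log convex functions are log-log convex. The following standard operations produce log-log concave functions (see [12]):

- products and minima of log-log concave functions, and their suprema over some of the variables;
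- reciprocals of log-log convex functions;
- the positive part $(f-g)_+$, where $f$ is log-log concave and $g$ is log-log convex or zero;
- substitution of a log-log concave function into an argument of another, provided the latter is nondecreasing in that argument and vanishes when it is zero.

Each rule follows directly from Definition 1 and Eqn. (1).

### 2.2. Waveform programs and the convexity property

The sizing solution $\mathbf X$ ranges over a set $\mathcal X$ given by positive bounds $\mathbf L\le\mathbf X\le\mathbf U$ and any further posynomial constraints. A *waveform* records the completed fraction of a transition, so it rises from 0 toward 1 whether the voltage rises or falls. All waveforms vanish for $t\le0$.

**Definition 2 (Rate Function)** *A rate function $F(a,v,\mathbf X)\ge0$ is defined for input levels $0\le a\le1$ and output levels $v\ge0$. It is continuous in $(a,v)$, nondecreasing in $a$, nonincreasing in $v$, and zero if $a=0$ or $v\ge1$. It is admissible if it is also log-log concave in $(a,v,\mathbf X)$.*

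**Definition 3 (Waveform Program)** *We are given a directed acyclic graph with arc set $E$. For $t>0$, each source $i$ carries either the step $u_i=1$ or the waveform $u_i=\min\{1,b_i(\mathbf X)t^{\nu_i}\}$, where $\nu_i>0$ and $b_i>0$ is log-log concave. Each arc $e=(i,j)$ has a rate function $F_e$ and a wire delay $d_e(\mathbf X)$, which is log-log convex or zero. The other waveforms are defined by*
$$\dot u_e(t)=F_e\big(u_i(t-d_e(\mathbf X)),\,u_e(t),\,\mathbf X\big),\quad u_e(0)=0,\qquad u_j=\min_{e\text{ entering }j}u_e. \tag{2}$$
*Some non-source nodes are designated as sinks. The delay of sink $j$ is $D_j(\mathbf X)=\min\{t:u_j(t,\mathbf X)\ge1/2\}$, assumed finite. The waveform program minimizes over $\mathcal X$ the maximum, or a positively weighted sum, of the sink delays. It is admissible if every $F_e$ is admissible.*

The minimum in Eqn. (2) keeps the worst case at every voltage level. To optimize a list of critical paths without merging their waveforms, one takes the graph to be their disjoint union.

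**Theorem 1 (Convexity Property)** *In an admissible waveform program, every waveform is log-log concave in $(t,\mathbf X)$. Every sink delay, and hence the objective, is log-log convex in $\mathbf X$.*

We first study a single equation. A *field* is a bounded function $R(t,v)\ge0$ that is nondecreasing in $t$, and continuous and nonincreasing in $v$. By Carathéodory's theorem, $\dot u=R(t,u)$ with $u(0)=0$ has an absolutely continuous solution. It is unique by the following standard lemma.

**Lemma 1 (Comparison)** *Let $R$ be a field and $c\ge0$. Let $y,z$ be absolutely continuous on an interval starting at $t_0$, with $y(t_0)\le z(t_0)$. If $\dot y\le R(t,y)$ and $\dot z\ge R(t,z)-c$ almost everywhere, then $y(t)\le z(t)+c(t-t_0)$.*

*Proof.* Almost everywhere on the set where $y>z$, we have $\dot y-\dot z\le R(t,y)-R(t,z)+c\le c$. ∎

**Lemma 2 (Propagation)** *Let $R(t,v,\mathbf X)$ be a field for each $\mathbf X$, and log-log concave in $(t,v,\mathbf X)$. Then the solution of $\dot u=R(t,u,\mathbf X)$, $u(0)=0$, is log-log concave in $(t,\mathbf X)$.*

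*Proof.* An *$N$-ladder to $(t,V)$ at $\mathbf X$* is a sequence $0<s_0<\dots<s_N\le t$ with
$$(s_j-s_{j-1})\,R(s_{j-1},\,jV/N,\,\mathbf X)\ge V/N,\qquad j=1,\dots,N. \tag{3}$$
We show that ladders characterize the solution and are preserved by geometric means. In Steps 1–3, $\mathbf X$ is fixed and omitted.

*Step 1: a ladder to $(t,V)$ implies $u(t)\ge V$.* We prove $u(s_j)\ge jV/N$ by induction. If this first fails at $j$, then $u<jV/N$ throughout $[s_{j-1},s_j]$. There $\dot u\ge R(s_{j-1},jV/N)$, so by Eqn. (3) $u$ gains at least $V/N$. This is a contradiction.

*Step 2: $u$ takes each level in $(0,u(t))$ exactly once.* Suppose that $u=v_*$ on $[t_1,t_2]$, with $t_1<t_2$ and $0<v_*<u(t)$. By monotonicity in time, $R(s,v_*)=0$ for all $s<t_2$.

For every $v<v_*$, the solution rose above $v$ before $t_1$, so $R(t_1,v)>0$. It later rises above $v_*$, so $R(t_3,v_3)>0$ for some $t_3$ and some $v_3>v_*$.

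Choose $\lambda>0$ so small that $s=t_1^{1-\lambda}t_3^\lambda<t_2$. Then choose $v<v_*$ with $v^{1-\lambda}v_3^\lambda\ge v_*$. Log-log concavity and monotonicity give $R(s,v_*)>0$, a contradiction.

*Step 3: if $0<V<u(t)$ and $t'>t$, then $N$-ladders to $(t',V)$ exist for all large $N$.* Fix $V'\in(V,u(t))$. By Step 2, the inverse $\sigma$ of $u$ is continuous and increasing on $(0,V']$. It extends continuously to 0, so it is uniformly continuous.

For large $N$, put $\sigma_j=\sigma(jV/N)$ for $1\le j\le N+1$. Then $\delta_N=\max_j(\sigma_{j+1}-\sigma_j)$ tends to zero. Integrating the differential equation over $[\sigma_j,\sigma_{j+1}]$ gives
$$V/N\le(\sigma_{j+1}-\sigma_j)\,R(\sigma_{j+1},\,jV/N).$$
Set $s_j=\sigma_{j+1}+\delta_N$ for $0\le j\le N$. Then $s_{j-1}\ge\sigma_{j+1}$ and $s_j-s_{j-1}=\sigma_{j+1}-\sigma_j$, which proves Eqn. (3). Also $s_N\le t+\delta_N\le t'$ for large $N$.

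*Step 4: geometric means.* Take two points $(t,\mathbf X)$ at which $u$ is positive; otherwise there is nothing to prove. For each, choose $0<V<u(t,\mathbf X)$ and $t'>t$. Step 3 supplies two ladders with the same $N$. By Eqn. (1),
$$\langle s_j\rangle-\langle s_{j-1}\rangle\ge\langle s_j-s_{j-1}\rangle.$$
By hypothesis,
$$R\big(\langle s_{j-1}\rangle,\,j\langle V\rangle/N,\,\langle\mathbf X\rangle\big)\ge\big\langle R(s_{j-1},\,jV/N,\,\mathbf X)\big\rangle.$$
Multiplying these shows that the numbers $\langle s_j\rangle$ form a ladder to $(\langle t'\rangle,\langle V\rangle)$ at $\langle\mathbf X\rangle$. Step 1 gives $u(\langle t'\rangle,\langle\mathbf X\rangle)\ge\langle V\rangle$. Finally, let $t'\downarrow t$ and $V\uparrow u(t,\mathbf X)$ at both points. ∎

*Proof of Theorem 1.* Source waveforms are nondecreasing in $t$ and log-log concave. Suppose that $u_i$ has both properties, and let $e$ leave $i$. By the rules of Section 2.1, the following are successively log-log concave:
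$$(t-d_e(\mathbf X))_+,\qquad u_i(t-d_e(\mathbf X),\mathbf X),\qquad F_e\big(u_i(t-d_e(\mathbf X),\mathbf X),v,\mathbf X\big).$$
The last is a field. By Lemma 2, $u_e$ has both properties, and taking minima preserves them. Induction in topological order proves the first assertion.

For a sink $j$, we obtain
$$u_j\big(\langle D_j(\mathbf X)\rangle,\langle\mathbf X\rangle\big)\ge\big\langle u_j(D_j(\mathbf X),\mathbf X)\big\rangle=1/2.$$
Thus $D_j(\langle\mathbf X\rangle)\le\langle D_j(\mathbf X)\rangle$. ∎

The same proof applies to any other threshold. Since the objective is convex in $\log\mathbf X$, the usual optimality conditions give the following.

**Corollary 1** *Every local minimum of an admissible waveform program is global. If $\mathcal X$ is a box, any solution at which the objective is differentiable and cannot be reduced by changing a single variable is globally optimal.*

### 2.3. Reduction to a geometric program

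Ladders do not directly give a small program. Each rung needs its own ladder for the preceding gate, so the size grows exponentially with depth. Instead, we represent each waveform once, by a piecewise monomial function with *fixed exponents and variable breakpoints*.

**Definition 4 (Regular Program)** *An admissible waveform program is $B$-regular, for $B\ge2$, if the following hold in a suitable unit of time.*

*(i) For $y>0$, each relation $y\le F_e(a,v,\mathbf X)$, $y\le b_i(\mathbf X)$ and $d_e(\mathbf X)\le y$ is given by a finite system of GP constraints, possibly with auxiliary variables.*

*(ii) For all $\mathbf X\in\mathcal X$, every node has $u_j(1,\mathbf X)\ge3/4$, every sink has $D_j(\mathbf X)\ge1/B$, and every $F_e$ is $B$-Lipschitz in $a$.*

Only $\log B$ will enter the size of the GP. Let $h$ be the largest number of arcs on a path, $\Delta$ the largest in-degree, and $0<\varepsilon\le1$. Set
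$$\mu=\frac{\varepsilon}{4B},\qquad \ell=\ln\frac4\mu,\qquad \delta=\frac{\varepsilon}{(8h+4)\ell},\qquad \kappa=e^{2\delta\ell},\qquad \eta=\frac{\delta}{5B^h}.$$
The exponents are
$$p_0=\delta^{-1}\ln(1/\eta),\qquad p_l=p_0(1+\delta)^{-l}\quad(1\le l\le M),$$
where $M$ is the first index with $p_M\le\eta/\ell$. Note that $\ell\ge1$ and $1/p_0\le\delta$. Since $\ln(p_0\ell/\eta)=O(h\ell)$,
$$M=O\big(h^2\varepsilon^{-1}\log^2(B/\varepsilon)\big).$$

Each arc $e$ receives its own positive variables $s,t_0,\dots,t_M,w_0,\dots,w_M$. They define $\omega_e(t)=0$ for $t<t_0$, and
$$\omega_e(t)=\min\Big\{w_M,\ \min_{1\le l\le M}w_l(t/t_l)^{p_l}\Big\}\qquad(t\ge t_0). \tag{4}$$
Put $\omega_i=u_i$ at sources, and $\omega_j=\min_{e\text{ entering }j}\omega_e$ elsewhere. Each of these functions is nondecreasing and log-log concave in $t$. For $e=(i,j)$, define
$$\widetilde R_e(t,v)=F_e\big(\omega_i(t-d_e(\mathbf X)),v,\mathbf X\big),\qquad P_e(t,v)=\frac tv\,\widetilde R_e(t,v).$$
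Thus $P_e$ is the slope that the device can sustain in logarithmic coordinates. It is nondecreasing in $t$ and log-log concave in $(t,v)$. Table 1 gives the program.

| | Minimize the maximum, or weighted sum, of the $T_j$ over $\mathbf X\in\mathcal X$, subject to: |
|---|---|
| (a) | On each arc, $w_M\le1$, and for $1\le l\le M$: $t_{l-1}\le t_l$ and $w_l=w_{l-1}(t_l/t_{l-1})^{p_l}$. |
| (b) | On each arc, $t_0=(1+1/p_0)s$ and $P_e(s,w_0)\ge p_0$. |
| (c) | On each arc, $P_e(t_l,w_l)\ge p_l$ for $1\le l\le M$. |
| (d) | At each sink, $\omega_j(T_j)\ge1/2$. |

**Table 1. The waveform GP.**

**Theorem 2 (Reduction)** *For a $B$-regular waveform program, Table 1 is a GP with $O(\Delta|E|M^2)$ constraints, in addition to the description of $\mathcal X$ and $O(|E|M)$ copies of the systems in Definition 4(i). Moreover:*

*(i) Every feasible point satisfies $D_j(\mathbf X)\le T_j$ at all sinks.*

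*(ii) Every $\mathbf X\in\mathcal X$ extends to a feasible point with $T_j\le(1+\varepsilon)D_j(\mathbf X)$ at all sinks.*

*Hence the optimal value of the GP is within a factor $1+\varepsilon$ of the optimal value of the waveform program.*

Part (ii) uses the following lemma.

**Lemma 3 (Interpolation)** *Fix $\mathbf X$, an arc $e=(i,j)$ and the function $\omega_i$. Let $\tilde u$ vanish up to time $\mu$ and then solve $d\tilde u/dt=\widetilde R_e(t,\tilde u)$. If $\tilde u\not\equiv0$, the variables of $e$ can be chosen to satisfy (a)–(c) and*
$$\omega_e(\kappa t)\ge\tilde u(t)-\eta\qquad(0\le t\le4). \tag{5}$$

*Proof.* Setting a field to zero for $t<\mu$ preserves log-log concavity. By Lemma 2, $\tilde u$ is log-log concave.

Let $t_s\ge\mu$ be the last zero of $\tilde u$. For $t>t_s$, the delayed input was already positive at an earlier time, so it is continuous at $t$. Hence the logarithmic slope
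$$\frac{d\ln\tilde u}{d\ln t}=P_e(t,\tilde u(t))$$
is continuous and nonincreasing on $(t_s,\infty)$. It tends to infinity as $t\downarrow t_s$, because $\ln\tilde u\to-\infty$ while $\ln t$ stays bounded. It tends to zero as $t\to\infty$, because $\tilde u\le1$. It therefore equals $p_l$ at some time $t_l^*$, with $\mu<t_0^*<\dots<t_M^*$.

Put $w_l=\tilde u(t_l^*)$ and $s=t_0^*$. Define $t_0,\dots,t_M$ by the equalities in (a) and (b). On $[t_{l-1}^*,t_l^*]$, the logarithmic slope of $\tilde u$ lies between $p_l$ and $(1+\delta)p_l$. The function $\omega_e$ crosses the same levels with slope $p_l$. Thus $t_l\ge t_l^*$ for every $l$. Since $P_e$ is nondecreasing in time, (a)–(c) hold.

We verify Eqn. (5) in three cases.

- *Case $t_0^*\le t\le t_M^*$.* By the slope comparison, $\omega_e$ reaches the level $\tilde u(t)$ no later than
$$t_0(t/t_0^*)^{1+\delta}\le e^\delta e^{\delta\ell}t\le\kappa t.$$
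- *Case $t>t_M^*$.* The first case, applied at $t_M^*$, gives $\omega_e(\kappa t)\ge w_M$. Also $\ln(\tilde u(t)/w_M)\le p_M\ell\le\eta$. Since $\tilde u\le1$, we get $\tilde u(t)-w_M\le\eta$.
- *Case $t<t_0^*$.* If $t\ge e^{-\delta}t_0^*$, then $\kappa t\ge t_0$, so $\omega_e(\kappa t)\ge w_0\ge\tilde u(t)$. Otherwise $\tilde u(t)\le e^{-\delta p_0}=\eta$, because the logarithmic slope is at least $p_0$ on $(t_s,t_0^*]$. ∎

*Proof of Theorem 2.* For $y>0$, the relation $y\le\widetilde R_e(t,v)$ holds exactly when there are $t',a>0$ with
$$t'+d_e(\mathbf X)\le t,\qquad a\le\omega_i(t'),\qquad y\le F_e(a,v,\mathbf X).$$
By Eqn. (4), the middle relation consists of $M+2$ monomial inequalities for each arc entering $i$. At a source it reads $a\le1$, together with $a\le b_i(\mathbf X)(t')^{\nu_i}$ unless the source is a step. Constraint (d) has the same form. This proves that Table 1 is a GP of the stated size.

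*Part (i).* We show $\omega_j\le u_j$ in topological order. Suppose that $\omega_i\le u_i$ and $e=(i,j)$. Then $\widetilde R_e$ is at most the field in Eqn. (2). By (b), after time $s$ the waveform $u_e$ rises at rate at least $p_0w_0/s$ as long as it is below $w_0$. Hence $u_e(t_0)\ge w_0$.

Because the exponents decrease, (a) shows that the graph of $\omega_e$ joins the points $(t_l,w_l)$ by segments that are straight in logarithmic coordinates. By (b) and (c), $P_e\ge p_l$ at both ends of the $l$-th segment. Log-log concavity extends this inequality to the whole segment, on which
$$\dot\omega_e=p_l\,\omega_e/t\le\widetilde R_e(t,\omega_e).$$
Lemma 1 gives $\omega_e\le u_e$ on $[t_0,t_M]$. Before this interval $\omega_e$ is zero, and after it $\omega_e$ is constant. Thus $\omega_e\le u_e$ everywhere. Taking minima completes the induction, and (d) gives $D_j\le T_j$.

*Part (ii).* Fix $\mathbf X$. Put $\eta_0=0$ and $\eta_k=B\eta_{k-1}+\eta$. Our parameters satisfy
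$$\eta_h\le\eta B^h=\delta/5,\qquad \kappa^hB^\delta\le e^{(2h+1)\delta\ell}=e^{\varepsilon/4}<2. \tag{6}$$
The *depth* of a node is the largest number of arcs on a path ending there. We choose the variables in topological order so that every node of depth at most $k$ satisfies
$$\omega_j\big(\kappa^k(t+\mu)\big)\ge u_j(t)-\eta_k\qquad(0\le t\le1). \tag{7}$$
This holds at sources for $k=0$, and it persists when $k$ increases.

Let $e=(i,j)$ enter a node of depth $k$. Take $\tilde u$ as in Lemma 3, and put $K=\kappa^{k-1}$ and $z(t)=\tilde u(K(t+\mu))$. Since $K\ge1$, we have $K(t+\mu)-d_e\ge K(t-d_e+\mu)$. Eqn. (7) at $i$ and the Lipschitz bound give
$$\dot z\ge F_e\big(u_i(t-d_e),z,\mathbf X\big)-B\eta_{k-1}$$
almost everywhere on $[0,1]$. For $t<d_e$ this is trivial, as the first term on the right is zero.

By Lemma 1, $z\ge u_e-B\eta_{k-1}$ on $[0,1]$. In particular $z(1)\ge3/4-\delta/5>0$, so Lemma 3 applies. Since $K(t+\mu)\le4$, Eqn. (5) gives
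$$\omega_e\big(\kappa^k(t+\mu)\big)\ge z(t)-\eta\ge u_e(t)-\eta_k.$$
Taking minima proves Eqn. (7).

Finally, consider a sink with delay $D\in[1/B,1]$, and let $t=D^{1-\delta}\le1$. Apply Theorem 1 between the times $D$ and 1:
$$u_j(t)\ge(1/2)^{1-\delta}(3/4)^\delta\ge1/2+\delta/5.$$
By Eqns. (6) and (7), $T_j=\kappa^h(t+\mu)$ satisfies (d). Moreover,
$$T_j\le\kappa^h(B^\delta+\varepsilon/4)D\le e^{\varepsilon/2}D\le(1+\varepsilon)D.\qquad∎$$

## 3. STIS PROBLEM USING A NONLINEAR DEVICE MODEL

### 3.1. Problem formulation

Normalize the supply voltage to 1. A transistor of width $x$ carries the current $xJ(\xi,y)$, where $\xi$ is the gate overdrive and $y$ is the drain-source voltage.

**Definition 5 (Log-Log Concave Transistor)** *A transistor is log-log concave if $J$ is continuous, nondecreasing in each argument, zero when either argument is zero, and log-log concave.*

The standard strong-inversion laws, without channel-length modulation, have the form
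$$J(\xi,y)=c_1\,\xi^{\alpha}\,q\!\left(\frac{y}{c_2\,\xi^{\beta}}\right),\qquad \alpha\ge1,\quad 0\le\beta\le\alpha. \tag{8}$$
The alpha-power law [10] uses $q(\sigma)=\min\{\sigma,1\}$. The square law and the $n$-th power law [11] use $q(\sigma)=\sigma(2-\sigma)$ for $\sigma\le1$, and $q=1$ afterward.

These laws satisfy Definition 5. Monotonicity holds because $q$ is nondecreasing and $q(\sigma)/\sigma$ is nonincreasing. For the first choice of $q$, the current is a minimum of two monomials. For the second, $z\le q(\sigma)$ holds exactly when some $\sigma'>0$ satisfies
$$\sigma'\le\sigma,\qquad z/\sigma'+\sigma'\le2.$$
In both cases, $I\le J(\xi,y)$ is a system of GP constraints, so $J$ is log-log concave. Also, $J$ is $c_1\alpha$-Lipschitz in $\xi\in[0,1]$.

Let $\mathbf X$ collect the transistor widths, wire widths and wire spacings. The nodes of the timing graph are pins paired with transition directions. An arc runs from an input pin of a gate to a pin on its output net. We model it as follows.

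**(M1)** The transition is driven by one series stack of $m$ transistors, numbered from the supply rail. One has gate level $a_i=a$, and the others have $a_i=1$. If the drain-source voltages are $y_1,\dots,y_m$, the overdrives are
$$\xi_i=\Big(a_i-V_i-\chi\sum_{l<i}y_l\Big)_+.$$
Here $V_i>0$ is the threshold voltage, and $\chi\ge1$ allows a linear body effect. The current of the opposing network is neglected.

**(M2)** All diffusion, pin, area, fringe and crosstalk capacitances of the net form one grounded linear capacitor $C(\mathbf X)$. It is log-log convex, for example a posynomial in widths and spacings.

**(M3)** Wire resistance is represented by a resistor $r(\mathbf X)$ between the stack and the capacitor, by a pin-specific Elmore delay $d_e(\mathbf X)$, or partly by each. Both are log-log convex when present.

Let $I(a,v,\mathbf X)$ be the current through the stack and resistor when their total voltage is $(1-v)_+$. The arc obeys Eqn. (2) with $F_e=I/C$.

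**Formulation 1** *Given bounds and posynomial constraints on the continuous variables $\mathbf X$, and step or ramp signals at the primary inputs, the waveform-level STIS problem is to minimize the maximum or weighted sink delay under (M1)–(M3).*

### 3.2. Property and algorithm

**Theorem 3** *With log-log concave transistors, the waveform-level STIS problem is an admissible waveform program. Its objective is therefore log-log convex, and every local minimum is global.*

*Proof.* We first show that
$$I(a,v,\mathbf X)=\max_{\mathbf y}\ \min\left\{x_1J_1(\xi_1,y_1),\ \dots,\ x_mJ_m(\xi_m,y_m),\ \frac{(1-v-\sum_iy_i)_+}{r(\mathbf X)}\right\}. \tag{9}$$
The maximum is over $\mathbf y\ge0$ with $\sum_iy_i\le(1-v)_+$. The last term is omitted if there is no resistor.

At the operating point $\mathbf y^*$, all terms equal the actual current $I^*$. Suppose that some $\mathbf y$ makes every term larger than $I^*$. We claim inductively that $y_i>y_i^*$. Indeed, larger preceding drops give $\xi_i\le\xi_i^*$, so a larger current requires $y_i>y_i^*$. But then the resistor term is at most $I^*$ or, without a resistor, the bound on $\sum_iy_i$ is violated. This proves Eqn. (9).

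The right side of Eqn. (9) is the maximum of a continuous function over a simplex that scales continuously with $v$. It is thus continuous in $(a,v)$. It is nondecreasing in $a$, nonincreasing in $v$, and zero for $a=0$ or $v\ge1$.

By Section 2.1, every $\xi_i$, and hence every term of the minimum, is log-log concave in $(a,v,\mathbf X,\mathbf y)$. The constraint $v+\sum_iy_i\le1$ is preserved by geometric means. Therefore $I$ is log-log concave, and so is $I/C$. Theorem 1 and Corollary 1 apply. ∎

Suppose now that the transistors obey Eqn. (8), and that $C$, $r$ and $d_e$ are posynomials. Then Eqn. (9) supplies the constraints required by Definition 4(i), with $\mathbf y$ and the overdrives as auxiliary variables. It also shows that $F_e$ is Lipschitz in $a$. Given the range bounds of Definition 4(ii), solving Table 1 by a standard GP method [5] solves the STIS problem within $1+\varepsilon$.

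Theorem 3 also explains how a delay table can hide convexity. For one gate driven by a ramp of duration $t_t$, the time $D$ measured from the *start* of the ramp is log-log convex in size, load and $t_t$. A conventional table records $D-t_t/2$, measured from the midpoint of the ramp. This difference need not even be positive.

## 4. SIZING PROBLEM UNDER GENERAL DEVICE TABLES

### 4.1. Lower and upper bounds

A measured current table may define a rate function that is not admissible. An example is the net output current of a gate, including short-circuit current and clipped at zero. In the spirit of the bounded coefficients of [1], we enclose such a table between two admissible functions.

**Theorem 4 (Bounds)** *Suppose that $F_e^-\le F_e\le F_e^+$ on every arc of a waveform program, with $F_e^\pm$ admissible. Then the corresponding delays satisfy $D_j^+\le D_j\le D_j^-$.*

*If also $F_e^+\le\rho F_e^-$ for some $\rho\ge1$ and all $e$, then $D_j^-\le\rho D_j^+$. A $(1+\varepsilon)$-optimal solution for $F^-$ is then $\rho(1+\varepsilon)$-optimal for $F$, regardless of the depth.*

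*Proof.* Lemma 1 and induction give $u_j^-\le u_j\le u_j^+$.

For the second assertion, we show $u_j^-(\rho t)\ge u_j^+(t)$. This holds at sources by monotonicity. Suppose that it holds at $i$, and put $z(t)=u_e^-(\rho t)$ for $e=(i,j)$. Since $\rho t-d_e\ge\rho(t-d_e)$,
$$\dot z=\rho F_e^-\big(u_i^-(\rho t-d_e),z,\mathbf X\big)\ge F_e^+\big(u_i^+(t-d_e),z,\mathbf X\big).$$
Lemma 1 completes the induction. Thus $D_j\le D_j^-\le\rho D_j^+\le\rho D_j$ for every $\mathbf X$, which gives the approximation ratio. ∎

### 4.2. Hardness without log-log concavity

Consider a *separable* device $f(a)g(v)$. The function $f$ is continuous and nondecreasing on $[0,1]$, with $f(0)=0<f(1)$. The function $g$ is continuous, nonincreasing and log-log concave, positive on $[0,1)$ and zero afterward.

**Theorem 5 (Sharpness)** *Fix such $f$ and $g$. Consider maximum-delay waveform programs with $F_e=f(a)g(v)/\tau_e(\mathbf X)$, where the time constants $\tau_e$ and source coefficients $b_i$ are monomials.*

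*(i) If $f$ is log-log concave, all these programs are convex in $\log\mathbf X$.*

*(ii) Otherwise there is $\varepsilon_0>0$, depending only on the device, such that approximating their optimal value within $1+\varepsilon_0$ is NP-hard, even at depth one.*

*Proof.* Part (i) follows from Theorem 1. For part (ii), we reduce from 3-SAT, using no wire delays.

Let $c=\int_0^{1/2}dv/g(v)$. By separation of variables, an arc with input $a(t)$ has delay at most $T$ exactly when
$$\int_0^Tf(a(t))\,dt\ge c\,\tau. \tag{10}$$

*Variable arcs.* By continuity, $f$ fails to be log-log concave on some interval $[b',b'']\subset(0,1)$ on which it is positive. Define
$$\Phi(b)=\int_0^1f(b\,t^\nu)\,dt.$$
As $\nu\downarrow0$, $\Phi$ converges pointwise to $f$. Fix a rational $\nu>0$ for which $\psi(y)=\ln\Phi(e^y)$ is not concave on $[\ln b',\ln b'']$.

The continuous function $\psi$ lies strictly below one of its chords somewhere. Take a component $(y_0,y_1)$ of the set where it does so. Then $\psi$ meets this chord at $y_0$ and $y_1$, and is strictly below it in between.

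For $x\in[1,2]$, let $b(x)$ be the monomial with $b(1)=e^{y_0}$ and $b(2)=e^{y_1}$. Let $\tau(x)$ be the monomial with $c\,\tau(x)=\Phi(b(x))$ at $x=1$ and $x=2$. Consider an arc with source $\min\{1,b(x)t^\nu\}$ and time constant $\tau(x)$. By Eqn. (10), its delay satisfies
$$D(1)=D(2)=1,\qquad D(x)>1\quad(1<x<2).$$

The integral in Eqn. (10) is unbounded in $T$, and strictly increasing once it is positive. Hence $D$ is jointly continuous in $x$ and in the parameters of the two monomials. Choose $0<\gamma\le0.09$ with $D\ge1+3\gamma$ on $[2^{1/4},2^{3/4}]$. After a small perturbation making the parameters rational,
$$D(1),\,D(2)\le1+\gamma,\qquad D(x)\ge1+2\gamma\quad(2^{1/4}\le x\le2^{3/4}). \tag{11}$$
All these constants depend only on the device. For each Boolean variable, introduce a size $x_i\in[1,2]$ and one copy of this arc.

*Clause arcs.* Give a positive literal the value $x_i$, and a negative literal the value $2/x_i$. For a clause with literal values $z_1,z_2,z_3$, add an arc with a step input and time constant $c'/(z_1z_2z_3)$. Its delay is $A/(z_1z_2z_3)$, where $A=cc'/f(1)$. Choose $c'$ rational with $2\le A\le2(1+\gamma)$. Every arc ends in its own sink.

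*Correctness.* Given a satisfying assignment, set $x_i=2$ for true variables and $x_i=1$ for false ones. Every clause has $z_1z_2z_3\ge2$, so all delays are at most $1+\gamma$.

Conversely, suppose that all delays are below $1+2\gamma$. By Eqn. (11), no $x_i$ lies in $[2^{1/4},2^{3/4}]$. Declare variable $i$ true when $x_i>2^{3/4}$. Every false literal then has value below $2^{1/4}$. An unsatisfied clause would have delay above $2/2^{3/4}=2^{1/4}>1+2\gamma$. Thus the assignment satisfies the formula.

Any $\varepsilon_0<\gamma/(1+\gamma)$ proves the claim. ∎

For example, the weak-inversion characteristic $f(a)=e^{a/\phi}-1$, with $\phi>0$, falls under part (ii). The reduction uses general monomial time constants and power-law inputs. It establishes sharpness within the class of waveform programs, and does not assert hardness for a particular cell library.

## 5. CONCLUSIONS

We showed that convex sizing does not require linear devices. For log-log concave transistors driving lumped loads without short-circuit current, the exact delay is log-log convex, including the full dependence of each gate on the shape of its input. For regular programs, a GP of polynomial size gives guaranteed delay bounds within any prescribed factor of the optimum. For separable devices, dropping the condition on the gate-voltage characteristic makes waveform programs NP-hard to approximate.

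We have not evaluated the GP experimentally. We also leave open whether convexity persists when a nonlinear transistor drives a $\pi$-load or a distributed RC line.
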